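# Optimal Discount Mechanisms in Strategic Classification: A Polynomial-Time Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a principal should discount the actions of agents who can either improve or game a linear classifier. Jin et al. (2022) introduced this problem and inferred from its non-convexity that it is NP-hard. Their optimality result requires the classifier's weights to equal the true quality coefficients, the likelihood function to be convex, and improvement to be sufficiently expensive. We remove all three assumptions. Whenever the classifier incentivizes gaming and only improvement is subsidized, an optimal mechanism can be computed in polynomial time, for any number of features and actions, any finite population, and any monotone piecewise affine likelihood. The proof shows that, for every population and likelihood, the discount rates can be read off a schedule with at most 24 affine pieces. When all actions may be discounted, the problem stays polynomial if the weights equal the quality coefficients, if subsidies have no cap, or if they have no floor. Without these restrictions, we prove that it is strongly NP-hard, even with two features.

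## 1 Introduction

This work determines the complexity of designing subsidies in strategic classification. Agents who face a published classifier may change their features to obtain a favorable decision (Hardt et al., 2016). Some changes improve their true labels, while others only game the classifier. One line of work chooses the classifier with this distinction in mind (Kleinberg & Raghavan, 2020; Ahmadi et al., 2022; Shrivastava et al., 2026). Another changes the agents' costs, through a flat or proportional subsidy (Hu et al., 2019; Chen et al., 2025) or through audits (Ebrahimi & Franceschetti, 2026).

The closest work is Jin et al. (2022), whose model we use. Their *discount mechanism* sets a discount for every action and pays it when the total lies between a floor and a cap. Their Theorem 3.2, refined as their Theorem B.5, addresses optimality for a classifier that incentivizes gaming. It assumes that the weights $w$ equal the quality coefficients $\theta$, that the likelihood is convex below the threshold, and that a cost inequality holds. For other classifiers, their algorithm guarantees only a nonnegative surplus. Their Theorem 3.1 states that the general problem is NP-hard, but the argument shows non-convexity and contains no reduction. We know of no later algorithm or reduction for this problem.

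Our contributions are the following. We give an exact polynomial-time algorithm that needs none of the three assumptions. It rests on a structural result: although there is one discount per action, a constant number of real parameters describes a mechanism that is at least as good for the principal on every agent. We then prove NP-hardness by a reduction from 3-SAT. Hardness needs four ingredients at once: a floor, a cap, $w\ne\theta$, and a discount on the action that agents would take anyway. Removing any one of them makes the problem polynomial. Finally, we show that a near-optimal mechanism can be learned from a sample whose size is logarithmic in the number of actions.

## 2 Model for Augmented Strategic Classification

A classifier $f(z)=\mathbf 1\{w^Tz\ge\tau\}$ with $w\ge0$, $\tau\ge0$ is given. The principal commits to a mechanism, and the agents best respond.

**Attributes, Features, and Labels.** An agent has a private attribute $x\in\mathbb R^N_{\ge0}$ drawn from a distribution $p$. It takes an action $a\in\mathbb R^M_{\ge0}$ at cost $c^Ta$, where $c>0$. The columns of $P=[P_+,P_-]\ge0$ describe the improvement and gaming actions. The agent's feature becomes $x+Pa$ and its attribute becomes $x'=x+\hat Pa$, where $\hat P=[P_+,0]$. Its label is positive with probability $l(\theta^Tx')$. Here $\theta\ge0$, and $l$ is nondecreasing and right-continuous with values in $[0,1]$.

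We rescale the actions so that $c=\mathbf 1$, and write
$$g=P^Tw,\qquad q=\hat P^T\theta,\qquad d=\tau-w^Tx,\qquad r=\theta^Tx .$$
An agent is accepted when its *score* $g^Ta$ covers its *gap* $d$. Its *quality gain* is $q^Ta$. As in Jin et al. (2022), the action $i_C$ with the largest $g_i$ is assumed unique, and we write $\bar g=g_{i_C}>0$. The classifier *incentivizes gaming* if $i_C$ is a gaming action.

**Discount Mechanisms.** A given set of actions, containing all improvement actions, is *eligible* for discounts. A mechanism $G=(\delta,L,U)$ consists of rates $\delta\in[0,1)^M$ that vanish on ineligible actions, a finite *floor* $L\ge0$, and a *cap* $U\in[L,\infty]$. The subsidy and the agent's utility are
$$s(a)=\delta^Ta\cdot\mathbf 1\{L\le\delta^Ta\le U\},\qquad \mathbf 1\{g^Ta\ge d\}-\mathbf 1^Ta+s(a).$$
We call $[L,U]$ the *window* and $\mathbf 1^Ta-s(a)$ the *net cost*. Appendix A.3 shows why floors matter.

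**The Principal's Utility.** The principal's payoff from an agent is the probability of a correct decision minus the subsidy. Following Jin et al. (2022), an indifferent agent obeys the designer's recommendation, which may be a function of $x$. Let $V_G(x)$ be the largest payoff over the best responses of $x$, and let $V_0(x)$ be its value without discounts. The principal maximizes the *subsidy surplus*
$$S(f,G)=\mathbb E_{x\sim p}[V_G(x)-V_0(x)].$$
Agents act in their own interest and their costs only fall, so every mechanism is incentive compatible and individually rational for them. An optimal mechanism is individually rational for the principal because $\delta=0$ is available.

## 3 Optimal Mechanism in Augmented Strategic Classification

A *finite instance* has rational data, a distribution supported on $n$ listed points, and a likelihood with $K$ listed affine pieces. Jumps in $l$ are allowed. The numbers $N,M,n,K$ are all part of the input, and outputs are real algebraic numbers.

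**Theorem 3.1.** *Consider finite instances in any one of the following settings.*

* *(a) The action $i_C$ is ineligible. This holds whenever $f$ incentivizes gaming and only improvement actions are discounted.*
* *(b) $w=\theta$.*
* *(c) Mechanisms have no cap ($U=\infty$).*
* *(d) Mechanisms have no floor ($L=0$).*

*Then $\sup_GS(f,G)$ can be computed exactly in polynomial time, together with an optimal mechanism and its recommendations whenever the supremum is attained. Otherwise, a mechanism within $2^{-b}$ of the supremum can be computed in time polynomial in the input size and $b$.*

Setting (b) alone covers the classifiers in Theorem 3.2 of Jin et al. (2022), with no convexity or cost condition. Setting (a) also allows arbitrary weights. The exponent in the running time is an absolute constant, but it is large and we have not tried to optimize it.

The proof uses a comparison that involves neither $p$ nor $l$. We say that $G'$ *dominates* $G$ if, for every $x$ and every best response under $G$, there is a best response under $G'$ with the same decision, at least the same quality gain, and at most the same subsidy. Rejected agents take no action, so domination gives $V_{G'}(x)\ge V_G(x)$ for all $x$ and all $l$.

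**Theorem 3.2.** *In settings (a) and (c), every mechanism $(\delta,L,U)$ is dominated by a mechanism $(\delta',L,U)$ with $\delta'_i=h(g_i)$ for all eligible $i$, where $h$ is concave, nonincreasing, and piecewise affine with at most 24 pieces. In setting (b), the same holds with at most 92 exceptional actions.*

Thus an action's discount need only depend on its score per unit cost. Without a floor, there is a simple solution when $i_C$ is eligible. For $0<\pi\le1/\bar g$, the *uniform price mechanism* $G_\pi$ has window $[0,\infty]$, rates $\delta_i=1-\pi g_i$ on eligible actions with $g_i>0$, and zero rates elsewhere.

**Theorem 3.3.** *If $i_C$ is eligible, every mechanism with $L=0$ is dominated by some $G_\pi$. For a finite population with gaps $d_1,\dots,d_n$, an optimal mechanism with $L=0$ is found among the at most $n+1$ choices $1/\pi\in\{\bar g\}\cup\{d_j:d_j>\bar g\}$.*

At $\pi=1/\bar g$, this mechanism applies the minimum effective discount of Jin et al. (2022) to all eligible actions of positive score at once. Single prices are a known approximation tool in Stackelberg pricing (Briest et al., 2008). Here they are exactly optimal.

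The next result shows that some restriction in Theorem 3.1 is necessary unless P = NP.

**Theorem 3.4.** *When all actions are eligible, it is strongly NP-hard to decide whether some mechanism reaches a given surplus. This holds for $N=2$, a uniform finite population, and a step function $l$. It holds both when $i_C$ is a gaming action and when all actions are improvement actions.*

## 4 Unknown Populations, Social Well-Being

Call a mechanism *simple* if, after removing at most 92 actions, the eligible actions sorted by $g_i$ form at most 24 consecutive blocks, on each of which $\delta_i$ is affine in $g_i$. By Theorems 3.2 and 3.3, simple mechanisms suffice in all four settings. This extends our guarantee to arbitrary distributions, including densities. Let $g_{\min}$ be the smallest positive $g_i$, and put $\Lambda=\max\{1,\tau/g_{\min}\}$.

**Corollary 4.1.** *In any setting of Theorem 3.1, let $p$ be arbitrary and let $l$ have $K$ affine pieces. A sample of size $O(\Lambda^2\varepsilon^{-2}\log(2MK/\gamma))$ suffices for the following to hold with probability at least $1-\gamma$. Among simple mechanisms with $L\le1$, any mechanism within $\varepsilon/3$ of the best empirical surplus is within $\varepsilon$ of the optimal surplus for $p$.*

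Jin et al. (2022) also consider a third party that pays the subsidy, taxes the principal, and values qualification or fairness. Domination preserves every decision, weakly raises qualification and accuracy, and weakly lowers spending. Hence, in the same settings, simple mechanisms suffice for maximizing qualification under budget balance and the principal's participation constraint. If observed groups receive separate mechanisms, simplifying each one also preserves the demographic parity gap. We do not claim an algorithm for these constrained objectives.

## References

S. Ahmadi, H. Beyhaghi, A. Blum, and K. Naggita. On classification of strategic agents who can both game and improve. arXiv:2203.00124, 2022.

M.-F. Balcan, M. Pozzi, and D. Sharma. Subsidy design for better social outcomes. arXiv:2409.03129, 2024.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

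P. Briest, M. Hoefer, and P. Krysta. Stackelberg network pricing games. arXiv:0802.2841, 2008.

Y. Chen, A. Estornell, Y. Vorobeychik, and Y. Liu. To give or not to give? The impacts of strategically withheld recourse. arXiv:2504.05891, 2025.

G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, LNCS 33, 1975.

R. Ebrahimi and M. Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534, 2026.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. In *ITCS*, 2016.

L. Hu, N. Immorlica, and J. W. Vaughan. The disparate effects of strategic manipulation. In *Conference on Fairness, Accountability, and Transparency*, 2019.

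K. Jin, X. Zhang, M. M. Khalili, P. Naghizadeh, and M. Liu. Incentive mechanisms in strategic learning. ICLR workshop paper, 2022. Theorem numbers refer to this version. See also their Incentive mechanisms for strategic classification and regression problems, in *EC*, 2022.

J. Kleinberg and M. Raghavan. How do classifiers induce agents to invest effort strategically? *ACM Transactions on Economics and Computation*, 8, 2020.

Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

S. Shrivastava, M. Akshintala, B. V. V. Reddy, N. Manwani, S. Gujar, and G. Ghalme. Linear strategic classification with endogenous improvements. arXiv:2606.01198, 2026.

## A Supplementary Materials for Section 2

### A.1 Best Responses

Every nonzero action has positive net cost, so agents with $d\le0$ do nothing. For $d>0$, define
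$$o(d)=\min\{1,d/\bar g\},\qquad e(d)=\min\{(\mathbf 1-\delta)^Ta:\ a\ge0,\ g^Ta\ge d,\ L\le\delta^Ta\le U\},$$
with $e(d)=\infty$ if the program is infeasible. The function $o$ is concave. The function $e$ is convex and lower semicontinuous, being the value of a linear program as a function of its right-hand side. Let $\mathcal A(d)$ be the set of minimizers, and let $\mathcal C(d)$ be the set of best responses without discounts.

**Lemma A.1.** *The set of best responses is $\mathcal A(d)$ if $e(d)<o(d)$, is $\mathcal C(d)$ if $e(d)>o(d)$, and is their union otherwise. In the last two cases, the actions in $\mathcal C(d)$ receive no subsidy.*

*Proof.* Define the agent's loss as one minus its utility. A rejected action has loss at least 1, with equality only at $a=0$. An accepted action outside the window has loss at least $d/\bar g$, with equality only if it is the action $a^C$ that spends $d/\bar g$ on $i_C$. An accepted action inside the window has loss at least $e(d)$, with equality exactly on $\mathcal A(d)$. Finally, $a^C$ always has loss at most $d/\bar g$, and if it receives a positive subsidy then $e(d)<d/\bar g$. Comparing these losses proves the lemma. □

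### A.2 The Cost Curve

Assume $\bar\delta:=\max_i\delta_i>0$. Define the *cost curve*
$$\varphi(u)=\min\{\mathbf 1^Ta:\ a\ge0,\ g^Ta\ge1,\ \delta^Ta=u\},$$
and let $R(u)$ be the largest quality gain among its minimizers. For an action with $g_i>0$, the discount, cost, and quality per unit score are
$$u_i=\delta_i/g_i,\qquad \kappa_i=1/g_i,\qquad \rho_i=q_i/g_i .$$
We call $(u_i,\kappa_i)$ the *point* of action $i$. Changing a rate moves the point horizontally. A *mixture* is an action $a_i=t_i/g_i$ with $t_i\ge0$ and $\sum_it_i=1$.

**Lemma A.2.**

1. *The graph of $\varphi$ is a convex chain starting at $u_{\min}=\min_iu_i$. It consists of bounded edges followed by a ray of slope $1/\bar\delta>1$. Its vertices are points of actions, and the point of $i_C$ is its unique minimum.*
2. *For $u$ on a bounded edge, the minimizers are exactly the mixtures of actions on that edge with discount $u$. For $u$ on the ray, minimizers use only actions on the ray and actions with $g_i=0$, $\delta_i=\bar\delta$.*
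3. *Every point $(u,\kappa)$ of the epigraph satisfies $u/\kappa\le\bar\delta$. An action with rate $\bar\delta$ and $g_i>0$ lies on the ray.*

*Proof.* Every action of score at least 1 is a mixture plus a nonnegative vector. Conversely, any amount of an action with rate $\bar\delta$ can be added to a mixture. Hence
$$\operatorname{epi}\varphi=\operatorname{conv}\{(u_i,\kappa_i):g_i>0\}+\operatorname{cone}\{(0,1),(\bar\delta,1)\}.\tag{1}$$
This and the uniqueness of $i_C$ give part 1. It also shows that the epigraph lies on or above the line $\kappa=u/\bar\delta$. That line is parallel to the ray, so it can meet the epigraph only on the ray. This gives part 3.

Let $\kappa=\lambda+\sigma u$ be the line of an edge or of the ray. On the ray, $\lambda\ge0$ by part 3. By convexity, the intercept strictly increases at each step to the left, so $\lambda>0$ on bounded edges. We have $\lambda g_i+\sigma\delta_i\le1$ for every $i$. For $g_i>0$ this says that the point lies on or above the line, and for $g_i=0$ it follows from $\sigma\le1/\bar\delta$. Therefore every feasible $a$ satisfies
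$$\mathbf 1^Ta\ge\lambda g^Ta+\sigma u\ge\lambda+\sigma u .$$
The conditions for equality give part 2. □

Let $[\alpha,\beta]$ be the set of minimizers of $\varphi(u)-u$. It is a vertex or an edge of slope 1. By scaling,
$$e(d)=d\cdot\min\{\varphi(u)-u:\ L/d\le u\le U/d\},$$
and the set of minimizing $u$ is
$$T(d)=\begin{cases}[\alpha,\beta]\cap[L/d,U/d]&\text{if this set is nonempty},\\ \{L/d\}&\text{if }L/d>\beta,\\ \{U/d\}&\text{if }u_{\min}\le U/d<\alpha,\\ \emptyset&\text{otherwise.}\end{cases}\tag{2}$$
The subsidies available in $\mathcal A(d)$ are thus the numbers $du$ with $u\in T(d)$. The largest quality gain at subsidy $du$ is $dR(u)$.

### A.3 The Role of the Floor

A floor can make an agent move beyond the decision boundary. In the original units, take $N=1$, $w=\theta=\tau=1$, and $P=[1,1]$, with improvement cost 2 and gaming cost 1. Put all agents at $x=0.99$. Let $l=1/2$ below $1.01$ and $l=1$ from $1.01$ on.

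Without a floor, no agent moves beyond $\tau$, so no mechanism has positive surplus. Now discount improvement by $1.5$ per unit and set $L=0.03$. Improving by $0.02$ has net cost $0.01$, the same as gaming, and is a best response. The surplus is $0.47$.

This instance satisfies the hypotheses of Theorem B.5 of Jin et al. (2022). Their optimality claim, and their Lemma B.1 on stopping at the boundary, therefore do not extend to positive floors. Our results optimize over floors as well.

## B Supplementary Materials for Section 3

### B.1 Simplifying an Arc of the Cost Curve

Let $J$ be an interval between two vertices on which $\varphi$ is strictly monotone, and let $J^\circ$ be its interior. A *$J$-revision* is a valid rate vector whose functions $\varphi',R'$ have two properties:

* Outside $J^\circ$, we have $\varphi'=\varphi$ and $R'\ge R$.
* The slopes of $\varphi'$ on $J$ lie between the first and last slopes of $\varphi$ on $J$.

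**Lemma B.1.** *(i) There is a $J$-revision with one edge on $J$. (ii) There is a $J$-revision with at most four edges on $J$ and $R'\ge R$ on all of $J$.*

*Proof.* **Realizing a curve.** Let $\varphi^*$ be convex and piecewise affine on $J$, with the same end values as $\varphi$ and slopes in the stated range. Suppose each interior breakpoint has the height $\kappa_i$ of some action with $u_i\in J^\circ$. Extend $\varphi^*$ by $\varphi$ outside $J$. The extension is convex.

Move every action with $u_i\in J^\circ$ and $\kappa_i\in\varphi(J)$ horizontally onto the graph of $\varphi^*$ over $J$. These actions had positive rates, so they are eligible. Any other action with $u_i\in J^\circ$ has $\kappa_i>\max_J\varphi$ and lies above $\varphi^*$.

Since $\varphi^*$ is convex and has the same final ray, it lies on or above $\kappa=u/\bar\delta$. The new rates are therefore at most $\bar\delta$. No action of rate $\bar\delta$ was moved, by Lemma A.2(3), so $\bar\delta$ is unchanged. All points now lie in the epigraph of $\varphi^*$, and all its vertices are points of actions. Hence $\varphi'=\varphi^*$ by (1).

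By Lemma A.2(2), the old minimizers for $u\notin J^\circ$ use no moved action. They remain minimizers, so we have a $J$-revision. Taking the chord for $\varphi^*$ proves (i).

**Making quality single-peaked.** On each edge, $R$ is the upper concave envelope of the pairs $(u_i,\rho_i)$ of the actions on that edge. We can therefore list actions on the graph, called *nodes*, with strictly increasing $u_i$, such that $\varphi$ and $R$ on $J$ are the linear interpolants of their $\kappa_i$ and $\rho_i$.

Choose a node of largest $\rho_i$ as the *peak*, and keep it. To its left, keep a node if its $\rho_i$ is at least that of every earlier node. To its right, keep a node if its $\rho_i$ is at least that of every later node. Both end nodes are kept.

Let $\tilde\varphi$ and $\tilde R$ interpolate the kept nodes. A discarded node has smaller $\rho_i$ than both neighboring kept nodes, so $\tilde R\ge R$. The function $\tilde R$ is nondecreasing up to the peak and nonincreasing after it. The function $\tilde\varphi$ is convex, with slopes in the stated range.

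**Moving nodes away from the peak.** The peak divides $J$ into two parts. We ignore a part of length zero. On either part, there are two ways to move the kept nodes horizontally:

* onto the chord of $\tilde\varphi$ over that part;
* onto the maximum of the two lines that extend the first and last segments of $\tilde\varphi$ on that part.

The chord lies on or above $\tilde\varphi$, and the maximum lies on or below it. All three functions have the same end values and are strictly monotone in the same direction. Hence one move shifts all nodes weakly left, and the other shifts them weakly right. Both preserve the order of the nodes and fix the ends.

Use the leftward move on the left part and the rightward move on the right part. Let $\varphi^*$ interpolate the moved nodes. The part that uses the chord has one edge. The other has at most three: one on each line, and one joining them. On each part, the slopes stay within the range of the slopes of $\tilde\varphi$ on that part. So $\varphi^*$ is convex and can be realized as above.

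Let $\omega:J\to J$ be the increasing piecewise affine map sending new node positions to old ones. Consecutive moved nodes lie on a common edge, so their mixtures are minimizers. This gives $R'\ge\tilde R\circ\omega$. For each $u$, the point $\omega(u)$ lies between $u$ and the peak. Thus $R'(u)\ge\tilde R(\omega(u))\ge\tilde R(u)\ge R(u)$. □

### B.2 Proof of Theorem 3.2

The case $\delta=0$ is trivial. Otherwise, let
$$D=\{d>0:\ e(d)\le o(d)\}.$$
Since $e-o$ is convex and lower semicontinuous, $D$ is a possibly empty interval that is closed in $(0,\infty)$. It is bounded because $e(d)\ge(1-\bar\delta)d/\bar g$.

**Step 1: at most five arcs.** Mark the following faces of the cost curve:

* the vertex of $i_C$;
* the face over $[\alpha,\beta]$;
* for each positive endpoint $d$ of $D$ at which $T(d)$ is a single point, the smallest face containing that point.

At most four faces are marked, and at most three of them are bounded edges. Removing them and the ray leaves at most five arcs. The closure of each arc lies over an interval $J$ between two vertices. On $J$, the curve is strictly monotone, and its slopes are all below 1 or all above 1.

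**Step 2: revising an arc.** Leave $J$ unchanged if it is a single edge. Otherwise, let $D_J$ be the set of gaps $d$ for which $T(d)$ meets $J^\circ$. Put $s=U$ if $J$ is left of $[\alpha,\beta]$, and $s=L$ if it is to the right. By (2), $D_J$ is empty if $s\in\{0,\infty\}$, and otherwise it is the open interval $\{s/u:u\in J^\circ\}$. The marks ensure that $D_J$ contains no endpoint of $D$. So it is either disjoint from $D$ or contained in $D$.

Any $J$-revision preserves $u_{\min},\alpha,\beta$, and hence every $T(d)$. For $d\notin D_J$, it also preserves $e(d)$ and does not decrease $R$ on $T(d)$. By Lemma A.1, the domination condition holds at these gaps. It remains to handle $D_J$.

*Suppose $D_J$ is disjoint from $D$.* Use Lemma B.1(i). The chord lies on or above $\varphi$, so $e'\ge e>o$ on $D_J$. The best responses there do not change.

*Suppose $D_J$ is a nonempty subset of $D$.* We first show that $e<o$ on $D_J$. Otherwise the nonpositive convex function $e-o$ vanishes at an interior point, and hence on all of $D_J$. Then $e$ is both convex and concave there, so it is affine. The identity $\varphi(u)=(u/s)(e(s/u)+s)$ makes $\varphi$ affine on $J$, a case we excluded. So the old best responses on $D_J$ are exactly $\mathcal A(d)$.

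Now use Lemma B.1(ii). Both endpoints of $D_J$ are positive and finite, belong to $D$, and satisfy $e'=e\le o$. Convexity of $e'-o$ gives $e'\le o$ on $D_J$. The new minimizers are therefore best responses. They receive the same subsidy $s$, and one of them has quality gain $dR'(s/d)\ge dR(s/d)$.

In both cases the revision dominates the old mechanism. It preserves $D$, the sets $T(d)$, the marked faces, and the other arcs of the curve. We may therefore revise the arcs one after another. The resulting curve has at most $5\cdot4+3=23$ bounded edges and one ray.

**Step 3: placing unused actions.** Call the part of the curve from the point of $i_C$ rightward the *rising branch*, and the rest the *falling branch*. By Lemma A.2, no minimizer uses an action strictly above the curve, or an action with $g_i=0$ and $\delta_i<\bar\delta$.

Move each eligible action of the first kind horizontally onto the rising branch, which takes every height from $1/\bar g$ upward. Give each eligible action of the second kind the rate $\bar\delta$. The curve is unchanged and all old minimizers survive, so the new mechanism dominates the old one.

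An action on a rising piece $\kappa=\lambda+\sigma u$ has rate $(1-\lambda g_i)/\sigma$. These formulas define a continuous function $h$ on $[0,\bar g]$ with at most 24 affine pieces and $h(0)=\bar\delta$. As $g_i$ increases, the relevant $\lambda\ge0$ increases and $\sigma>0$ decreases. Hence $h$ is nonincreasing and concave. Every eligible action off the falling branch now has rate $h(g_i)$.

**Step 4: the falling branch.** In setting (a), $u_{i_C}=0$, so the falling branch is empty.

In setting (c), (2) gives $T(d)\subseteq[\alpha,\infty)$, and $\alpha\ge u_{i_C}$. So no action on the falling branch is used in any $\mathcal A(d)$. Move the eligible ones onto the rising branch. By (1), this can only raise $\varphi$, and it leaves the rising branch unchanged. Hence $T$ and $e$ are preserved, and every old best response survives.

In setting (b), every $\rho_i$ is 0 or 1. On each falling edge, and for each of these two values, retain a leftmost and a rightmost action with that value. At most $4\cdot23=92$ actions are retained. Every other action on the edge has the same discount, cost, and quality per unit score as a mixture of two retained ones. Moving the other eligible actions onto the rising branch therefore preserves $\varphi$ and does not decrease $R$. □

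### B.3 Proof of Theorem 3.3

Let $L=0$. Scaling an action by $t\in(0,1)$ multiplies its net cost by at most $t$. Deleting a positive component with $g_i=0$ strictly reduces its net cost. Hence an accepted best response at gap $d>0$ has score exactly $d$ and uses only actions with $g_i>0$.

The least net cost of acceptance is $\bar e(d)=\min\{e(d),d/\bar g\}$, and it satisfies $\bar e(td)\le t\bar e(d)$. Let
$$d^*=\sup\{d:\bar e(d)\le1\}\in[\bar g,\infty),\qquad \pi=1/d^* .$$
For $d<d^*$, scaling gives $\bar e(d)\le\pi d<1$. So a rejected agent has $d\ge d^*$. An accepted agent with positive gap has $d\le d^*$ and net cost at most $\pi d$.

Under $G_\pi$, the least net cost of acceptance is $\pi d$. It is attained exactly by the actions of score $d$ that use only eligible actions with $g_i>0$. Rejection thus remains a best response for $d\ge d^*$.

Given an accepted best response $a$ under the old mechanism, replace its ineligible components by the amount of $i_C$ that has the same score. Ineligible actions are gaming actions, so the resulting $a'$ has no smaller quality gain. It also has no larger cost. It is a best response under $G_\pi$, with subsidy
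$$\mathbf 1^Ta'-\pi d\le\mathbf 1^Ta-\bar e(d)=s(a).$$
This proves domination.

For a finite population, lower $d^*$ to the largest element of $\{\bar g\}\cup\{d_j:d_j\le d^*\}$. Every agent's chosen action remains a best response, and no subsidy increases. □

### B.4 Proof of Theorem 3.1

We use a standard result (Collins, 1975; Basu et al., 2006). *For rational polynomials in a fixed number of real variables, one can list all realizable sign vectors, find an algebraic point realizing each, and eliminate quantifiers from formulas built from them. The running time is polynomial in the formula size, the number of polynomials, their degrees, and their bit lengths.*

Enumerating sign conditions is a standard technique. Ebrahimi & Franceschetti (2026) use it for audits in fixed feature dimension. Here it applies for every $N$ and $M$ because of Theorems 3.2 and 3.3.

A *template* specifies the exceptional actions and the blocks of a simple mechanism, and whether $U$ is infinite. There are $M^{O(1)}$ templates. Within a template, the mechanism is a linear function of a vector $z$ of at most $92+48+2$ real parameters. Validity of the mechanism, and any restriction on the window, are linear conditions on $z$.

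> **Algorithm 1.** For each template:
> 1. List the candidate responses of every agent as rational functions of $z$.
> 2. Partition the valid parameters by the signs of the comparisons among candidates.
> 3. On each part, compute the supremum of the surplus by quantifier elimination.
>
> Return the largest supremum, with a maximizer if some part attains it.

In each setting, every allowed mechanism is dominated by an allowed simple one. In setting (d), this follows from Theorem 3.2 if $i_C$ is ineligible and from Theorem 3.3 otherwise. So it suffices to implement the three steps.

**Candidates.** Let $l$ equal the affine function $l_k$ on $[t_k,t_{k+1})$. By monotonicity and right-continuity, $l(t)$ is the maximum of $l_k(t)$ over the closed pieces containing $t$. For an agent $j$ with $d_j>0$, define
$$X_{jk}=\{a\ge0:\ g^Ta\ge d_j,\ \ L\le\delta^Ta\le U,\ \ t_k\le r_j+q^Ta\le t_{k+1}\}.$$
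The set $\mathcal A(d_j)\cap X_{jk}$ is empty or a bounded face of $X_{jk}$. Hence $e(d_j)$ is the least net cost over the vertices of all the $X_{jk}$. The best payoff on $\mathcal A(d_j)$ is the largest value of $l_k(r_j+q^Ta)-\delta^Ta$ over the vertices that attain this net cost.

Apart from nonnegativity, the constraints involve only three linear forms. A vertex therefore has at most three nonzero coordinates, and these solve a nonsingular system of at most three tight constraints. Cramer's rule gives $O(KM^3)$ candidates per agent. Their coordinates are rational functions of $z$ of bounded degree.

**Comparisons.** Collect the numerators and denominators needed to decide:

* whether the mechanism is valid, and whether each candidate is defined and feasible;
* how each agent's candidate net costs compare with one another and with $o(d_j)$;
* how each agent's candidate payoffs compare with one another and with $V_0(x_j)$.

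This gives $(nMK)^{O(1)}$ polynomials of bounded degree. By Lemma A.1, their sign vector identifies a recommended best response for every agent. On the set realizing a sign vector, the surplus is thus a single rational function $F(z)$. It has degree $O(n)$ in a fixed number of variables, so it can be written out in polynomial time.

**Optimization.** For each sign vector, eliminate $z$ from the statement that $z$ has these signs and $F(z)=v$. The result describes the achievable surpluses $v$ as a finite union of points and intervals with algebraic endpoints. It is bounded above by 1. We read off its supremum and whether the supremum is attained.

Adding the condition that $v$ equals the supremum, or lies within $2^{-b}$ of it, and computing a sample point gives the mechanism. The selected candidates give the recommendations. Every step takes polynomial time. □

### B.5 Proof of Theorem 3.4

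We reduce from 3-SAT with $\nu\ge1$ variables and $\mu\ge1$ clauses. A literal will be true when its action lies on the rising branch.

**Actions.** Put $Y=4\nu+4$. Index the actions by $0$, $Y$, $Y+1$, and $4v\pm1$ for $1\le v\le\nu$. The indices $4v\pm1$ represent the two literals of variable $v$.

In this proof, actions are measured in units of score, and money is measured in units of a small number $\eta$ chosen below. Action $i$ has cost and quality
$$\kappa_i=4Y+i,\qquad \psi(i)=i(4Y-i),$$
and $u_i$ denotes its discount. Thus $i_C=0$, and $\psi$ is increasing on $[0,Y+1]$.

For $y\in[0,Y+1]$, we have
$$\psi(i)=(4Y-2y)\kappa_i-b_y-(i-y)^2,\qquad b_y=4Y(4Y-2y)-y^2>0.$$
So an action $a$ with score at least $d$, cost $c(a)$, and quality gain $Q$ satisfies
$$Q\le d\psi(y)+(4Y-2y)\big(c(a)-d(4Y+y)\big)-\sum_ia_i(i-y)^2.\tag{3}$$
In particular, for every index $i$:

(∗) If the score is at least $d$ and $Q\ge d\psi(i)$, then $c(a)\ge d\kappa_i$. Equality holds only for $d$ units of action $i$.

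**Agents.** There are $n=\nu+\mu+3$ equally likely agents. Set
$$Z=6Y+2+8Y(\mu+1)+24Y(\nu+1),\qquad H=Z+4Y\mu+1,\qquad W=(\nu+2)H+\mu-Z .$$
Agent $j$ gives the principal a reward $F_j(Q)$, which is zero except as listed.

| Agent | Gap | Reward |
|---|---|---|
| A | $1$ | $H$ if $Q\ge2\psi(Y+1)$ |
| B | $4$ | none |
| C | $24$ | $H$ if $Q\ge24\psi(Y)$ |
| variable $v$ | $d_v=\frac{24Y}{2Y-4v}\in(12,24)$ | $H$ if $Q\ge d_v(\psi(4v)-5)$ |
| each clause | $4$ | the largest $4i+1$ over its literals $i$ with $Q\ge4\psi(i)$ |

**Embedding in the model.** Let $\eta=1/(nH)$ and $\Gamma=(Y+1)(n^2H+96Y)$. Take $w=(1,0)$, $\theta=(0,1)$, and $\tau=24$. Action $i$ has column $(1,\psi(i))$ and cost $\eta\kappa_i$. All actions other than 0 are improvement actions. Since $\psi(0)=0$, action 0 may be declared to be of either kind. Set
$$x_j=(24-d_j,\ j\Gamma),\qquad l(t)=\eta\sum_{j=1}^nF_j(t-j\Gamma).$$
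Then $l$ is a nondecreasing right-continuous step function with values in $[0,1]$. All numerators and denominators are polynomially bounded in $\nu+\mu$.

Every agent can be accepted at net cost at most $4Yd_j\le96Y<1/\eta$, so every best response is accepted. Without discounts, all quality gains are zero. Since $\Gamma$ exceeds every reward threshold, a quality gain $Q<\Gamma$ raises the accuracy on agent $j$ by exactly $\eta F_j(Q)$.

We have $\psi(i)/\kappa_i\le Y+1$. A quality gain of at least $\Gamma$ therefore requires a subsidy of at least $n^2H=n/\eta$, which makes the surplus nonpositive. In all other cases, the surplus is $\eta/n$ times total reward minus total subsidy. We show that this difference can reach $W>0$ exactly when the formula is satisfiable.

**From an assignment to a mechanism.** Set $L=6Y+2$ and $U=24Y$. Give $u_i=2Y+i$ to the true literals and to action $Y+1$. Give $u_i=2Y-i$ to the false literals and to actions $0$ and $Y$. Every action then satisfies
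$$\kappa_i-u_i\ge2Y,\qquad u_i\le3Y+1,\qquad \kappa_i+u_i\ge6Y.$$
Outside the window, acceptance at gap $d$ costs at least $4Yd$.

* Agent A needs score at least 2 to enter the window, so its net cost is at least $4Y$. Two units of action $Y+1$ attain this bound, with reward $H$ and subsidy $6Y+2$.
* Agents with gap 4 have net cost at least $8Y$. Agent B attains this with four units of action 0 and subsidy $8Y$. A clause agent attains it with four units of a true literal $i$ of its clause, with reward $4i+1$ and subsidy $8Y+4i$.
* For the other agents, the third inequality bounds the net cost inside the window below by $6Yd-2U$. This bound is at most $4Yd$ because $d\le24$. It is attained by any action with score $d$ and discount $U$ that uses only indices with $u_i=2Y-i$.

Agent C can therefore take 24 units of action $Y$. For variable $v$, one such index is at distance 1 from $4v$, and another is at distance at most 5 on the opposite side. Mix the two with mean index $4v$ and total score $d_v$. The discount is $d_v(2Y-4v)=U$. The variance of the index is at most 5, so $Q\ge d_v(\psi(4v)-5)$.

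Total reward minus total subsidy is exactly $W$.

**From a mechanism to an assignment.** Suppose some mechanism and best responses reach at least $W$. All $\nu+2$ rewards of size $H$ must be collected, since otherwise the total reward is at most $(\nu+1)H+\mu(4Y+1)=W-1$.

Agent A's action $a^A$ has score $t\ge2$. By (∗), its cost is at least $10Y+2$. Its net cost is at most $4Y$, so its subsidy is at least $6Y+2$. Likewise, agent C has cost at least $120Y$ and net cost at most $96Y$. Its subsidy is at least $24Y$, and so $U\ge24Y$.

For $d\ge2$, the action $b^d=\max\{1,d/t\}\,a^A$ has score at least $d$, discount at least $L$, and cost minus discount at most $2Yd$. This has two consequences.

1. An agent with gap $d\ge2$ and subsidy in $(0,U)$ has net cost at most $2Yd$. Otherwise a small step toward $b^d$ stays in the window and lowers its net cost.
2. An agent with gap 4 has net cost at most $8Y$, because $b^4$ is in the window. Indeed, either $b^4=a^A$, or $b^4$ has score 4 and discount at most $4(5Y+1)\le U$.

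Each variable agent has positive quality gain, so its cost exceeds $4Yd_v$ and its subsidy is positive. By consequence 1, the subsidy equals $U$ or is at least $2Yd_v$. In both cases it is at least $24Y$.

By consequence 2, agent B's subsidy is at least $8Y$, and so is that of a clause agent with no reward. By (∗), a clause agent with reward $4i+1$ has subsidy at least $8Y+4i$. Each clause agent thus contributes at most $1-8Y$.

These bounds sum to $W$, so all of them are tight. The equality case of (∗) now gives:

* Agent B uses action 0 alone, and $u_0=2Y$.
* Every clause contains a literal $i$ with $u_i=2Y+i$.
* Agent C uses action $Y$ alone, and $u_Y=Y$.
* Agent C and every variable agent receive exactly $24Y$. In particular, $24Y$ is in the window.

Consider variable $v$. Mixing actions $0$ and $Y$ with mean index $4v$ and score $d_v$ gives subsidy $24Y$ and cost $d_v(4Y+4v)$. The agent's actual action $a$ has the same subsidy, so it has no larger cost. Inequality (3) with $y=4v$ yields
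$$\sum_ia_i(i-4v)^2\le5d_v .$$
Every index other than $4v\pm1$ is at distance at least 3 from $4v$, and $\sum_ia_i\ge d_v$. Hence $a$ uses a literal of $v$.

The action $a/d_v$ minimizes cost among actions with score at least 1 and discount $2Y-4v<u_0$. It is therefore a minimizer on a falling edge of the cost curve. By Lemma A.2(2), every action it uses has $u_i\le u_0=2Y$.

So no variable has $u_i=2Y+i$ for both of its literals. Setting all literals with $u_i=2Y+i$ to true is consistent and satisfies every clause. □

## C Supplementary Materials for Section 4

*Proof of Corollary 4.1.* If $L>1$, every subsidized response gives the principal a negative payoff. By Lemma A.1, such a mechanism is no better than giving no discounts. It therefore suffices to consider simple mechanisms with $L\le1$.

A best response with subsidy above $L$ has score exactly $d$ and uses no action with $g_i=0$. Otherwise it could be reduced slightly while staying in the window. Its cost, and hence its subsidy, is at most $\tau/g_{\min}$. Thus $V_G$ takes values in $[-\Lambda,1]$.

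We bound the pseudo-dimension by counting sign patterns, as in Goldberg & Jerrum (1995). See Balcan et al. (2024) for learning subsidies in other games. Fix $n$ attributes and $n$ payoff thresholds. To the polynomials of Appendix B.4, add the comparisons between candidate payoffs and these thresholds. Their signs determine which values $V_G(x_j)$ exceed their thresholds.

In a fixed number of variables, $m$ polynomials of bounded degree have $m^{O(1)}$ sign vectors (Basu et al., 2006). Over all templates, there are thus at most $(2nMK)^{O(1)}$ patterns. Shattering requires $2^n$ patterns, so the pseudo-dimension is $O(\log(2MK))$.

For a class of $[0,1]$-valued functions of pseudo-dimension $k$, a sample of size $O(\varepsilon^{-2}(k+\log(1/\gamma)))$ makes all empirical means $\varepsilon$-accurate with probability at least $1-\gamma$ (Li et al., 2001). After rescaling, our sample estimates every $\mathbb E[V_G]$ within $\varepsilon/3$. The two estimation errors and the optimization error sum to at most $\varepsilon$. □
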